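# Distributed Controller Synthesis for Timeline-based Games: A Complete Classification of Periodic Contact Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for timeline-based games have so far been synthesized for a single agent that observes everything at once, a 2EXPTIME-complete problem. Space missions, however, are run by several agents that receive information late and intermittently. We study teams of controllers that share a discrete clock and receive complete histories of the environment according to a periodic contact plan, whose time scale is given in binary. We determine the exact complexity of synthesis for every such plan. If all information eventually reaches every controller, the problem is 2EXPTIME-, 2NEXPTIME- or 3EXPTIME-complete, and an order-theoretic test on the plan tells which. For every other plan, it is either undecidable or complete for an explicitly given exponential time or space class. Finite-state controllers can be built in all decidable cases. The lower bounds use a single triggerless rule.

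## 1 Introduction

Timeline-based planning describes a system through state variables whose evolutions are tied together by *synchronization rules*. It was developed for space operations [21], and its plan existence problem is EXPSPACE-complete over discrete time [14]. *Timeline-based games* add an adversarial environment, and deciding their winner is 2EXPTIME-complete [15]. Acampora et al. [1] turned to the construction of controllers, by way of a deterministic automaton. Later work isolated a fragment with smaller automata [9].

These results concern one controller that sees each event as it happens. Yet the running example of [1] involves a spacecraft and a ground station, which can talk only during visibility windows. Signals also take time to travel. A centralized strategy may therefore ask the spacecraft to react to something it cannot yet know. Such a mission needs one controller per site, each using only the information that has reached it.

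In this paper we solve this problem for periodic *contact plans*, which state when, and with what latency, the history of each source of uncertainty is sent to each controller. Controllers share a clock, and bandwidth is unlimited. The shape of the plan is fixed, while its time scale is part of the input and is written in binary, like the constants in the rules.

The *view* of a controller at a given time records how far it knows each source. A *cut* is a vector comparable with all views. When every source reaches every controller, the classification is as follows.

| Views | Example | Complete for |
|---|---|---|
| form a chain | one controller, with any windows and latencies | 2EXPTIME |
| have a cut, but do not form a chain | two spacecraft that meet periodically | 2NEXPTIME |
| have no cut | two spacecraft linked with positive latency | 3EXPTIME |

Theorem 1 extends this table to all contact plans. Latency alone thus leaves the complexity unchanged, whereas the absence of a cut provably costs an exponential. The reason is that a plan without a cut contains an endless sequence of decisions, each of which misses something that its predecessor knew. Such a sequence can be forced to maintain a tape of doubly exponential length, even though every fact becomes known to everyone after a bounded delay.

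The boundary of decidability that we find is the expected one. Distributed synthesis is undecidable in general and nonelementary under hierarchical information [23, 24, 18, 11]. Gastin, Sznajder and Zeitoun [13] showed that, in uniformly well-connected architectures with delays, it is decidable exactly when the sets of visible inputs are nested. Decidability is also known for bounded observation lags [4] and for recurring hierarchical information with observable objectives [5]. Closest to our middle row, Berwanger and Mathew [3] proved NEXPTIME-completeness for explicit game graphs with recurring common knowledge of the state. A single delayed controller is studied in [12], and adversarial message loss in [6]. Our contribution is the cut criterion, with matching upper and lower bounds for each individual plan. Borrowed techniques are credited where they are used.

Section 2 defines the games and states the classification. Section 3 builds a deterministic automaton for the winning condition, and Section 4 derives the controllers from it. Section 5 proves the lower bounds, and Section 6 concludes.

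## 2 Distributed timeline-based games

Numbers are written in binary unless stated otherwise. We set $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

### 2.1 State variables and synchronization rules

A *state variable* $x$ has a finite domain. Each value $v$ has a nonempty set of allowed successors, duration bounds $1\le d_{\min}\le d_{\max}\le\infty$, and a tag marking it as controllable or uncontrollable. A *token* is an interval of integer time during which $x=v$, delimited by the *actions* $\mathrm{start}(x,v)$ and $\mathrm{end}(x,v)$. A *timeline* is a sequence of adjacent tokens.

A *synchronization rule* has the form
$$a_0[x_0=v_0]\to E_1\vee\dots\vee E_k .$$
Each *existential statement* $E_i$ has the form $\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\,\mathcal C$. The clause $\mathcal C$ is a conjunction of atoms $l\le T'-T\le u$, where $0\le l\le u\le\infty$ and $T,T'$ are endpoints of the named tokens.

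A partial plan satisfies the rule if, for every started token matching the *trigger* $a_0$, some $E_i$ holds of tokens that have all ended. A *triggerless* rule just requires some $E_i$ to hold in this sense.

### 2.2 The game arena

A *timeline-based game* consists of controlled variables, external variables, system rules $\mathcal S$ and domain rules $\mathcal D$. Charlie starts the tokens of controlled variables and ends those with controllable values. All other actions belong to Eve.

Round $0$ starts the first tokens. For $t\ge1$, round $2t-1$ ends tokens at time $t$, and round $2t$ starts their successors. In each round Charlie, and then Eve, plays a possibly empty set of actions. A starting move is *legal* if it starts exactly one token, with an allowed value, on each of the player's variables that has no open token, and does nothing else. An ending move is legal if it ends only open tokens of duration at least $d_{\min}$, including all those in the player's charge that have reached $d_{\max}$.

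This is the game of [1, 15] with two conventions. Waiting is unrolled into empty moves, since a remote event cannot interrupt a wait. Successor and duration constraints bind the player who performs the action.

A strategy for Eve is *admissible* if every play consistent with it has a prefix satisfying $\mathcal D$. A strategy for Charlie is *winning* if, against every admissible strategy, the play has a prefix satisfying $\mathcal S$.

### 2.3 Contact plans

**Definition 1 (Contact plan).** A *contact plan* $\Pi$ consists of finite nonempty sets $Y$ of *sources* and $I$ of *controllers*, an integer period $p\ge1$, and finitely many *contacts* $(y,i,b,b',\ell)$. Here $y\in Y$, $i\in I$, and the integers $b,b',\ell$ satisfy $0\le b\le b'\le p$ and $\ell\ge0$.

A *decision* is a pair $(i,t)\in I\times\mathbb R$. Its *view* is the vector with coordinates
$$\nu(i,t)_y=\max\{t' : t'\le t-\ell \text{ and } t'\in[b,b']+p\mathbb Z \text{ for some contact }(y,i,b,b',\ell)\},$$
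where $\max\emptyset=-\infty$. The *support* $S_i$ is the set of sources that have a contact with $i$.

Intuitively, whenever the window is open, the history of $y$ is sent to $i$ and arrives $\ell$ rounds later. Views are nondecreasing and right-continuous in $t$, and their finite coordinates are integers when $t$ is. If $L$ is the sum of $p$ and the largest latency, then
$$\nu(i,t+p)=\nu(i,t)+p,\qquad t-L\le\nu(i,t)_y\le t\quad(y\in S_i).\tag{1}$$
We write $N\Pi$ for $\Pi$ with all numbers multiplied by $N$. Its view at $(i,Nt)$ is $N\nu(i,t)$.

**Definition 2 (Distributed strategy).** A game *over* $\Pi$ assigns each action of Charlie to a controller and each action of Eve to a source. The actions of source $y$ played in a round form an *input* on $y$. A *distributed strategy* gives the move of controller $i$ in round $r$ as a function of $r$ and of the inputs on each $y$ in the rounds before $\nu(i,r)_y$. It is *winning* if the joint moves are legal as long as Eve's are, and form a winning strategy for Charlie.

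The problem $\mathrm{DS}(\Pi)$ asks, given $N\ge1$ and a game over $N\Pi$, whether a winning distributed strategy exists.

Contacts are end-to-end, and controllers observe only inputs. A controller that receives everything another one has seen can recompute its moves. Centralized synthesis is the case of one source, one controller and the contact $(y,i,0,p,0)$.

**Definition 3 (Cut, height).** A controller is *full* if $S_i=Y$ and *blind* if $S_i=\emptyset$. A *cut* is a vector $c\in\mathbb R^Y$ such that every view $\nu$ of every full controller satisfies $\nu\le c$ or $\nu\ge c$ coordinatewise.

The plan is *nested* if its supports form a chain under inclusion. In that case, let $h$ be the number of distinct sets among $Y$ and the supports. The *height* $g$ is $h$ if there is a cut, and $h+1$ otherwise.

These properties are decidable, being expressible in the first-order theory of $(\mathbb R,\mathbb Z,+,<)$ [25]. The same holds for pairwise comparability of the views.

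**Theorem 1 (Classification).** *Let $\Pi$ be a contact plan.*

1. *If $\Pi$ is not nested, then $\mathrm{DS}(\Pi)$ is undecidable.*
2. *If $\Pi$ is nested and $g=1$, then $\mathrm{DS}(\Pi)$ is 2EXPTIME-complete when all views are pairwise comparable, and 2NEXPTIME-complete otherwise.*
3. *If $\Pi$ is nested and $g\ge2$, then $\mathrm{DS}(\Pi)$ is $(g+1)$-EXPTIME-complete when no controller is blind, and $g$-EXPSPACE-complete otherwise.*

*For nested plans, finite-state winning controllers can be constructed whenever a winning distributed strategy exists. The lower bounds hold with no domain rules and one triggerless system rule.*

For example, consider two spacecraft, each observing its own source without delay. If they exchange histories instantly at multiples of $p$, their views are $(t,p\lfloor t/p\rfloor)$ and $(p\lfloor t/p\rfloor,t)$. These do not form a chain, but $(0,0)$ is a cut. If the exchanges have positive latency, there is no cut. Indeed, given $c$ with, say, $c_1\le c_2$, the view of the first spacecraft just after time $c_1$ is incomparable with $c$.

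The next consequence covers the delayed sharing pattern of Witsenhausen [26].

**Corollary 1 (Permanent links).** *Suppose that each source $y$ and controller $i$ are joined by exactly one contact, which is always open and has latency $\ell_{iy}$. Then $\mathrm{DS}(\Pi)$ is 2EXPTIME-complete if $\ell_{iy}=\lambda_i+\mu_y$ for some numbers $\lambda_i,\mu_y$, and 3EXPTIME-complete otherwise.*

*Proof.* The views of $i$ form the line $\{(t-\ell_{iy})_y: t\in\mathbb R\}$. A vector $c$ off this line is incomparable with the view at any $t$ strictly between the least and the greatest of the numbers $c_y+\ell_{iy}$. So a cut exists exactly when all these lines coincide, and then the views form a chain. ∎

## 3 A deterministic automaton for the winning condition

We read plays as words, with one letter per round. The bound in the next lemma is the one stated in [1]. We give an independent proof for our conventions. It rests on the classical closure of monotone constraints under minimum and maximum (see [16]).

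**Lemma 1.** *Given a set of rules, one can build in doubly exponential time a DFA that accepts a legal finite play exactly when it satisfies the rules.*

*Proof.* Let $K$ be the largest finite constant in the rules. Write each clause as a conjunction of constraints $T\le T'+\kappa$ with $|\kappa|\le K$. Fix a finite play with current time $t$, and a statement $E$.

A *partial match* sends each token name, including the trigger, either to a started token with the right variable and value or to $\infty$. Reading endpoints that have not occurred as $\infty$, we require $\min(T,t)\le T'+\kappa$ for each constraint. The *profile* of the match lists $\max(T-t,-K-1)$ for each endpoint $T$. The number of possible profiles is bounded by some exponential $P$.

For $\tau$ a started trigger token or $\infty$, let $R_E(\tau)$ be the set of profiles of the partial matches that send the trigger to $\tau$.

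When a round is appended, every new partial match restricts to an old one. Whether an extension of an old match is valid depends only on its profile and on the round, since constraints between two past endpoints have already been checked. So the new $R_E(\tau)$ is computable from the round, its parity and the old $R_E(\tau)$. If $\tau$ has just started, the old $R_E(\infty)$ is used instead.

The DFA stores the parity, the sets $R_E(\infty)$ and, for each rule, the set of tuples $(R_{E_1}(\tau),\dots,R_{E_k}(\tau))$ over all started triggers $\tau$. For a triggerless rule it stores one tuple, made of the profiles of all partial matches. It accepts if every tuple contains a profile without $\infty$.

It remains to bound the number of tuples in a reachable state. The tokens with a given variable and value, followed by $\infty$, form a chain along which both endpoints are nondecreasing. Both sides of each constraint are thus nondecreasing functions of one token. Such functions commute with medians, and the median is monotone. Hence the namewise median of three partial matches is a partial match.

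Now let $\tau_1<\tau_2<\tau_3$, let a profile belong to both $R_E(\tau_1)$ and $R_E(\tau_3)$, and let $R_E(\tau_2)\ne\emptyset$. The median of three corresponding matches has that profile and sends the trigger to $\tau_2$. So, among the triggers with $R_E(\tau)\neq\emptyset$, those containing a given profile are consecutive.

It follows that $R_E(\tau)$ takes at most $2P+2$ values over the started triggers, and a rule has at most $(2P+2)^k$ tuples. Reachable states therefore have descriptions of exponential length. ∎

Admissibility is a property of strategies. We now replace it by a property of plays.

**Theorem 2 (Winning condition).** *One can build in doubly exponential time a deterministic Büchi automaton $\mathcal W$ such that a distributed strategy is winning exactly when, for every sequence of inputs, $\mathcal W$ accepts the resulting word. Along every run of $\mathcal W$, the states are eventually all accepting or all rejecting.*

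*Proof.* Take the product of the DFAs for $\mathcal S$ and $\mathcal D$ with an automaton of exponential size that checks legality. Compute the set $Z$ of states from which Eve can force a visit to a state where $\mathcal D$ holds. Call a legal play *realistic* if it has a prefix satisfying $\mathcal D$ and stays in $Z$ up to the first such prefix.

A play consistent with an admissible strategy is realistic, because that strategy forces the visit from each of the earlier prefixes. Conversely, a realistic play is consistent with an admissible strategy. Eve follows the play as long as Charlie does. If he deviates before $\mathcal D$ has been satisfied, she switches to her reachability strategy.

Let $\mathcal W$ accept the words whose first illegal move is Eve's, and the legal plays that either have a prefix satisfying $\mathcal S$ or are not realistic. A constant number of flags, each changing at most once, tracks this condition. ∎

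## 4 Controller synthesis

Fix a game over a scaled nested plan. In this section $p$, $L$ and $\nu$ refer to the scaled plan, so $p$ and $L$ are at most exponential. All decisions have integer times.

### 4.1 From the automaton to the arena

List the $h$ sets of Definition 3 in increasing order, and append another copy of $Y$ if there is no cut. This gives $S^1\subseteq\dots\subseteq S^g=Y$. Put $S^0=\emptyset$. The *level* of controller $i$ is the least $j\ge1$ with $S^j=S_i$.

If level $g$ has no controllers, let $c=0$. Otherwise a cut exists, and we round it down to an integer vector $c$, which is still comparable with all integer views of level $g$. Take a controller $i$ of that level and the last $r$ with $\nu(i,r)\le c$. Then $\nu(i,r+1)\ge c$, so by (1) the coordinates of $c$ differ by at most $L+1$.

Let $B$ be the least multiple of $p$ with $B\ge2L+1$. Translate $c$ by a multiple of $B$ so that $-3B<\max c\le-2B$. A vector with these properties can be found by exhaustive search.

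*Block* $k$ consists of the inputs on each $y$ in the rounds $r$ with $c_y+kB\le r<c_y+(k+1)B$. Negative rounds are dummy and are not fed to $\mathcal W$. Letting strategies read their inputs makes no difference, since these can be fixed.

We assign a *stage* to each decision $(i,r)$.

* At level $g$, it is the largest $k$ with $\nu(i,r)\ge c+kB$. Comparability and periodicity give $\nu(i,r)\le c+(k+1)B$. The decision sees all blocks before $k$, and nothing after block $k$.
* At lower levels, it is the largest $k$ with $r-L\ge\max c+kB$. Then $r<c_y+(k+2)B$ for all $y$. On its support, the decision sees all blocks before $k$, and nothing after block $k+1$.

Adding $B$ to $r$ adds one to the stage, and decisions with $r\ge0$ have positive stage. All rounds of block $k$ and of stage $k$ lie strictly between $(k-4)B$ and $kB$.

A *table* of level $j$ gives the move of each level-$j$ decision of a stage $k$, as a function of what that decision sees in blocks $k$ and $k+1$. Its format does not depend on $k$, and it has doubly exponentially many bits. Tables are the prescriptions of the common-information approach [22].

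A *$j$-tree* labels each sequence of blocks $0,\dots,k-1$, restricted to $S^j$, with a level-$j$ table for stage $k$. By the two items above, distributed strategies correspond to tuples made of one tree per level. A $j$-tree can be *widened* to the directions of a higher level by ignoring the additional sources.

We define an alternating Büchi tree automaton $\mathcal A_{g-1}$. Its directions are the blocks restricted to $S^{g-1}$, and its labels are tuples of tables of levels $1,\dots,g-1$. At depth $k$, its state holds the whole of block $k$, a state of $\mathcal W$, a buffer of inputs and moves, and $\min(k,4)$. Block $0$ is dummy and is taken to be empty. A transition has three steps.

1. Choose existentially a level-$g$ table for stage $k+1$, and then universally block $k+1$.
2. Add this block to the buffer, together with the level-$g$ moves of stage $k+1$ and the lower-level moves of stage $k$. The latter are read from the label.
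3. Move the remaining nonnegative rounds below $(k-3)B$, which are now complete, from the buffer to $\mathcal W$. Proceed in the direction given by block $k$.

The buffer spans $O(B)$ rounds, and no table is stored. So there are doubly exponentially many states. A state is accepting if its $\mathcal W$-component is.

A run of $\mathcal A_{g-1}$ chooses a level-$g$ table after each sequence of blocks, and so amounts to a $g$-tree. Its branches simulate $\mathcal W$ on all input sequences. By Theorem 2, we obtain the following.

**Lemma 2.** *The automaton $\mathcal A_{g-1}$ accepts a tuple of widened trees of levels $1,\dots,g-1$ exactly when some $g$-tree completes it to a winning distributed strategy.*

### 4.2 Computing the winning strategies

We use three standard facts about Büchi tree automata.

* An alternating automaton with $m$ states has an equivalent nondeterministic one with at most $3^m$ states [19, 20]. The construction takes time polynomial in the size of the automaton and exponential in a polynomial of $m$ and the number of directions.
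* Label components can be projected out of a nondeterministic automaton without adding states. The trees whose widening is accepted by a given automaton are recognized by an alternating automaton with the same states. This operation is called *narrowing* [18].
* Emptiness of a nondeterministic automaton is decidable in polynomial time. If the language is nonempty, one obtains a finite-state generator of an accepted tree.

**Theorem 3 (Upper bounds).** *The membership and construction claims of Theorem 1 hold.*

*Proof.* Suppose first that $g=1$. Then $\mathcal A_0$ has one label and one direction. It is a Büchi game in which the team picks a table and Eve picks a block, and positional strategies suffice. We guess one table per state, which takes doubly exponentially many bits, and check that no reachable cycle avoids the accepting states. This is a 2NEXPTIME procedure.

If the views form a chain, sort the decisions of a stage by their views, and play the stage sequentially. Before each decision, Eve reveals the further inputs that it sees, and the team then picks its move. At the end Eve reveals the rest of the block. A strategy for this finite phase is precisely a table. The resulting Büchi game has doubly exponential size, so it is solved in 2EXPTIME.

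Now let $g\ge2$. We eliminate levels as in [18]. For $j=g-1,\dots,2$, make $\mathcal A_j$ nondeterministic, project out the tables of level $j$, and narrow to $S^{j-1}$. Call the result $\mathcal A_{j-1}$. By Lemma 2, the team wins exactly when $\mathcal A_1$ is nonempty. This automaton has $g$-fold exponentially many states, and all alphabets are at most triply exponential. One more removal of alternation gives the $(g+1)$-EXPTIME bound.

If some controller is blind, then $S^1=\emptyset$ and $\mathcal A_1$ is a word automaton. We guess an accepting lasso of its nondeterministic version on the fly. For $g\ge3$, the automaton $\mathcal A_1$ can be written down in $g$-fold exponential time. For $g=2$, its transitions can be evaluated in doubly exponential space by enumerating tables and blocks. Either way, we obtain $g$-EXPSPACE.

To build the controllers, extract a generator of a 1-tree. Substitute it into $\mathcal A_2$ to obtain a generator of a 2-tree, and continue upwards. The $g$-tree comes from a positional strategy in the finite acceptance game of $\mathcal A_{g-1}$. Each controller runs the generator of its level on the blocks before its current stage, buffers the more recent inputs, and looks up its move in the table. ∎

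**Remark.** The binary scale matters. If all controllers are full and $N$ is unary, the problem is in 2EXPTIME with or without a cut. Use the second definition of stage for every controller. Tables then have only exponentially many bits, so each can be stored in the position until the two blocks it depends on have been played. This gives a perfect-information Büchi game of doubly exponential size.

## 5 Lower bounds

### 5.1 Patterns

Fix $\Pi$, and let $p$, $L$ and $\nu$ refer to it again. Since $\mathrm{DS}(N'\Pi)$ is a special case of $\mathrm{DS}(\Pi)$, we may first replace $\Pi$ by a fixed multiple.

We build games over $2N\Pi$, so that one unit of $\Pi$, called a *slot*, lasts $N$ time steps. A *frame* consists of $\Lambda$ slots, where $\Lambda\ge L+2$ is a fixed multiple of $p$.

A *letter variable* has unit durations and unrestricted successors, and all its actions belong to one controller or to one source. It carries one symbol per time step. A single symbol *written at slot $t$* is the value at the first step of that slot. When controller $i$ writes it, $i$ sees exactly the slots before $\nu(i,t)_y$ on each source $y$.

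We add one controlled variable with values *first* and *later*. Both last exactly one frame, and their only successor is *later*. A statement can refer to the start of a frame through a token of either value, and to time $0$ through a token with value *first*. Starting with *later* could only falsify statements, so we assume that the team starts with *first*.

There are no domain rules, so all strategies of Eve are admissible. The only system rule is triggerless, and we call its statements *patterns*. The team wins exactly when some pattern occurs in every play. Any condition on a constant number of symbols, located by distances from one another, from a frame start or from time $0$, expands into polynomially many patterns.

Suppose that two slots hold numbers $Q,Q'$ modulo $2^N$, least significant bit first. Then $Q\neq0$ and $Q'\ne Q$ can be expressed by patterns. So can $Q'\ne Q+1$, because $Q'=Q+1$ holds exactly when the first bits differ and, for each $b<N-1$, the bits at $b+1$ differ if and only if $Q_b=1$ and $Q'_b=0$.

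### 5.2 Machine games

**Definition 4 (Machine game).** A *machine game* of depth $h$ and even width $s$ has finite alphabets $A_1,\dots,A_h$, $Z_1,\dots,Z_h$ and $\Gamma\supseteq\{0,1,\star\}$, and a local rule $\delta$.

At step $f=0,1,\dots$, each player $j$ picks a letter of $A_j$, knowing only Eve's past choices from $Z_1,\dots,Z_j$. Eve then picks a letter from each $Z_j$. The tuple $w_f$ of all these letters updates a cyclic tape:
$$C_0=0^{s/2}1^{s/2},\qquad C_{f+1}(q)=\delta\big(C_f(q-1),C_f(q),C_f(q+1),w_f\big).$$
The rule returns $\star$ whenever one of its three cells holds $\star$. The players win if $\star$ ever appears.

The problem $\mathrm{MG}(h,j)$ asks whether the players can win a given game of depth $h$ and width $\exp_j(n)$, with $n\ge2$ in unary.

The tape can run any deterministic Turing machine with $s$ cells, which we call the *referee*. Cell $0$ is recognizable in $C_0$, and acceptance produces $\star$. The referee may compute between readings of $w_f$. A counter on a separate track spaces the readings by a fixed, sufficiently large interval, and the letters played in between are ignored. Ignored letters do not affect the winner, since Eve's can be fixed.

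The next lemma is a form of the hierarchy of Peterson and Reif [23].

**Lemma 3.** *For $h,j\ge1$, the problem $\mathrm{MG}(h,j)$ is $(h+j)$-EXPTIME-hard. With $|Z_1|=1$, it is $(h+j-1)$-EXPSPACE-hard. For $h\ge2$, both claims hold with $|A_h|=1$.*

*Proof.* For $h=1$, the referee runs an alternating machine in space $\exp_j(n)$. The player resolves its existential choices and Eve its universal ones. This captures $(j+1)$-EXPTIME [8], and $j$-EXPSPACE if Eve has no choices.

We now reduce $\mathrm{MG}(h,j+1)$ to $\mathrm{MG}(h+1,j)$, keeping $Z_1$ and taking $|A_{h+1}|=1$. Let $s$ be the old width. Eve first spells an address $q<s$ over $Z_{h+1}=\{0,1\}$. Then each step of the old game is followed by $s$ steps in which player $h$ spells out the new tape.

The referee remembers the symbols around $q$ and checks that cell $q$ evolves by $\delta$. At the first failure it gives up forever. Otherwise it accepts at the end of the first spelled tape containing $\star$. This takes $\log s$ cells, with a constant number of tracks.

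If the players win the old game, they win the new one, because player $h$ can compute all the moves and hence the true tapes. Conversely, suppose that they win the new game. Their moves do not depend on $q$. So, up to and including the first spelled tape containing $\star$, the checks succeed for every $q$. These tapes are therefore correct, and the same moves win the old game. ∎

For a nested plan, let $S^1\subset\dots\subset S^h=Y$ be the sets of Definition 3. Call a machine game of depth $h$ *suitable* if $|A_h|=1$ when $h\ge2$, and $|Z_1|=1$ when some controller is blind.

We embed the moves of a suitable game as follows. Player $j$ is a controller with support $S^j$, and the letters of $Z_j$ are played on a source $y_j\in S^j\setminus S^{j-1}$. Where no such controller or source exists, the alphabet is a singleton. The tuple $w_f$ is written at the first slot of frame $f$. By (1), each player then sees exactly the letters allowed by Definition 4.

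**Lemma 4.** *If $\Pi$ is nested, the suitable instances of $\mathrm{MG}(h,1)$ reduce to $\mathrm{DS}(\Pi)$ in polynomial time.*

*Proof.* Let $N=s=2^n$. In the second slot of frame $f$, Eve writes on a further variable of $y_h$ a word that she claims to be $C_{f+1}$. The patterns say that a claimed cell is $\star$, or that it does not follow by $\delta$ from $w_f$ and the previous claim. The cells involved are at fixed distances. Separate patterns handle the two end cells and the case $f=0$, where $C_0$ replaces the previous claim.

A winning strategy for the machine game wins here, because either some claim is false or $\star$ is eventually claimed. Conversely, run a winning distributed strategy against true claims. Then $\star$ must appear. This yields a strategy for the machine game: if $h=1$ the player can compute the claims, and if $h\ge2$ no player with a choice sees them. ∎

### 5.3 Plans without a cut

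For decisions of full controllers, write $d\to d'$ if $\nu(d)\not\le\nu(d')$, that is, if $d$ sees something that $d'$ does not.

**Lemma 5.** *If $\Pi$ has no cut, there is a path $(i,0)\to\dots\to(i,p)$ of decisions of full controllers, all at rational times.*

*Proof.* There is a full controller $i$, since otherwise every vector would be a cut. Let $R$ be the set of decisions reachable from $(i,0)$ in zero or more steps.

Suppose that the views in $R$ are bounded above, and let $c$ be their coordinatewise supremum. They all lie below $c$. The view of a full controller's decision outside $R$ lies above every view in $R$, and hence above $c$. So $c$ is a cut, a contradiction.

Thus some $d\in R$ has $\nu(d)\not\le\nu(i,p)$, which gives the path. Each step is witnessed by a strict inequality in one coordinate. By right-continuity, the intermediate times can be increased slightly to rationals. ∎

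The next reduction never writes the tape down. It only asks for the symbols around one address at a time. The consistency test is that of two-prover systems [23, 2], and alternating between mutually ignorant provers goes back to [24, 10]. Lemma 5 lets us repeat the test forever, although each question stays hidden for only a bounded time.

**Lemma 6.** *If $\Pi$ is nested and has no cut, the suitable instances of $\mathrm{MG}(h,2)$ reduce to $\mathrm{DS}(\Pi)$ in polynomial time.*

*Proof.* Scale $\Pi$ so that the path of Lemma 5 has integer times. Repeat the path periodically, and translate it by a large multiple of $p$. We obtain a constant $m$, and decisions $d_k$, sources $u_k$ and slots $\sigma_k$ for $k\ge0$, such that:

* slot $\sigma_k$ on $u_k$ is seen by $d_k$ and not by $d_{k+1}$;
* adding $m$ to $k$ translates $d_k$ and $\sigma_k$ by one frame and preserves $u_k$;
* $\sigma_k>\lfloor k/m\rfloor\Lambda$.

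Let $N=2^n$, so that the width is $s=2^N$ and an address fills one slot. Embed the moves $w_f$ as above, and put $H_k=C_{\lfloor k/m\rfloor}$. For $k\ge1$, the tape $H_k$ arises from $H_{k-1}$ by a local rule $\delta_k$. This rule is $\delta(\cdot,\cdot,\cdot,w_{k/m-1})$ if $m$ divides $k$, and the middle projection otherwise.

The third item above has two consequences.

* **(a)** For $k\ge1$, the tapes $H_0,\dots,H_k$ are determined before slot $\sigma_{k-1}$.
* **(b)** Decision $d_k$ can compute $H_k$. Indeed, it is later than $\sigma_k$, so by (1) it sees every source up to and including the first slot of frame $\lfloor k/m\rfloor-1$.

*The game.* We add three kinds of data, using separate variables for each residue of $k$ modulo $m$.

* Eve writes a *question* $Q_k\in\mathbb Z_s$ in slot $\sigma_k$ on $u_k$.
* For $k\ge1$, decision $d_k$ writes an *answer* $\alpha_k:\{-1,0,1\}\to\Gamma$. It is *correct* if $\alpha_k(e)=H_{k-1}(Q_k+e)$ for all $e$.
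* For $k\ge1$, Eve writes a *verdict* $v_k\in\{\mathit{go},-1,0,1,\mathit{stop}\}$ at slot $\sigma_k+\theta$, on any source. The constant $\theta\ge0$ is chosen so that $v_k$ comes after $d_0,\dots,d_k$.

Let $\beta_0$ be the most significant bit of $Q_0$, which equals $H_0(Q_0)$. For $k\ge1$, let $\beta_k=\delta_k(\alpha_k)$. If $\alpha_k$ is correct, then $\beta_k=H_k(Q_k)$. The patterns are as follows.

* **(P1)** The verdicts form neither $\mathit{go}^\omega$ nor a word in $\mathit{go}^*\{-1,0,1\}\mathit{stop}^\omega$.
* **(P2)** Some $v_k$ is a number $e$, and $Q_{k-1}\ne Q_k+e$ or $\alpha_k(e)=\beta_{k-1}$.
* **(P3)** For some $k$, we have $v_k=\mathit{go}$ and $\beta_k=\star$.

Condition (P1) is witnessed by $v_1$ or by two consecutive verdicts. By periodicity and Section 5.1, all three conditions expand into polynomially many patterns.

*Completeness.* Suppose that the players win the machine game. The team follows their strategy and answers correctly, as (b) allows. If (P1) fails and some verdict is a number, then (P2) holds. If all verdicts are *go*, then $\star$ appears and spreads over the whole tape, so (P3) holds.

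*Soundness.* Fix a winning distributed strategy. Call a play *quiet* if all its verdicts are *go*. We prove by induction on $k$, for all quiet plays at once, that
$$\text{if none of } H_0,\dots,H_{k-1}\text{ contains }\star,\text{ then }\beta_k=H_k(Q_k).\tag{2}$$

This holds for $k=0$. Let $k\ge1$, assume the premise of (2), and suppose that $\alpha_k(e)\ne H_{k-1}(Q_k+e)$ for some $e$.

Change $Q_{k-1}$ to $Q_k+e$, keeping all other inputs. The answer $\alpha_k$ is unchanged, because $d_k$ does not see this question. The tapes $H_0,\dots,H_k$ are unchanged by (a). The new play is quiet, so the induction hypothesis gives $\beta_j=H_j(Q_j)\ne\star$ in it for all $j<k$. In particular, $\beta_{k-1}\ne\alpha_k(e)$.

Next change $v_k$ to $e$ and all later verdicts to *stop*. This affects none of the answers and tapes just considered. Now (P1) fails. So does (P2), since the only numerical verdict is $v_k$. So does (P3), since only the verdicts before $v_k$ are *go*. The team loses this play, a contradiction. Hence $\alpha_k$ is correct, which proves (2).

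Every quiet play must be won through (P3), so by (2) some tape in it contains $\star$. Fixing all questions to $0$ and all verdicts to *go* gives a winning strategy for the machine game. ∎

### 5.4 Incomparable views and incomparable supports

**Lemma 7.** *If two views of full controllers are incomparable, then $\mathrm{DS}(\Pi)$ is 2NEXPTIME-hard.*

*Proof.* We reduce from the following 2NEXPTIME-complete problem (see [7, Section 6.1]). Given tiles with horizontal and vertical compatibility relations, a designated tile, and $n$ in unary, decide whether the torus $\mathbb Z_s^2$ with $s=\exp_2(n)$ has a tiling with the designated tile at the origin.

By right-continuity, scaling and translation, there are decisions $d,d'$ at integer times such that each sees, on some source, a nonnegative slot that the other does not. Let $N=2^n$. Eve writes a point $Q\in\mathbb Z_s^2$ in the slot seen by $d$, and a point $Q'$ in the slot seen by $d'$, using one variable per coordinate. Each of the two decisions writes a tile.

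After both decisions, Eve makes one of four claims:
$$Q'=Q,\qquad Q'=Q+(1,0),\qquad Q'=Q+(0,1),\qquad Q=(0,0).$$
The patterns say that her claim is false or that, respectively, the tiles are equal, they are horizontally compatible, they are vertically compatible, or the first is the designated tile.

A strategy amounts to two maps from points to tiles. It wins exactly when they coincide and form a tiling as required. ∎

For the last case we use Kari's theorem [17] in the following form. Let $\delta:\Gamma^2\to\Gamma$ return $\star$ whenever one of its arguments is $\star$. For $Q\in\Gamma^{\mathbb N}$, let $F(Q)(q)=\delta(Q(q),Q(q+1))$. Call $Q$ *immortal* if no $F^k(Q)$ contains $\star$. It is undecidable, given $\delta$, whether an immortal word exists. (The one-sided and two-sided versions are equivalent by compactness.)

**Lemma 8.** *If $\Pi$ is not nested, then $\mathrm{DS}(\Pi)$ is undecidable.*

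*Proof.* Choose controllers $i,i'$ and sources $y\in S_i\setminus S_{i'}$ and $y'\in S_{i'}\setminus S_i$. Let $N=1$. At the start of each frame, Eve writes a symbol of $\Gamma$ on $y$ and one on $y'$, producing two infinite words.

For even $k$, let $Q_k$ be the word on $y$, and let $d_k$ be the decision of $i$ at the start of frame $k+1$. For odd $k$, use $y'$ and $i'$. For $e\in\{0,1\}$, let $Q+e$ denote $Q$ without its first $e$ symbols.

For $k\ge1$, decision $d_k$ writes $\alpha_k:\{0,1\}\to\Gamma$, which is correct if $\alpha_k(e)=F^{k-1}(Q_k)(e)$ for both $e$. The correct answer depends only on the first $k+1$ symbols of $Q_k$, which $d_k$ sees. Put $\beta_0=Q_0(0)$ and $\beta_k=\delta(\alpha_k)$. Eve writes $v_k$ at the start of frame $k+2$. We use (P1)–(P3) with numerical verdicts in $\{0,1\}$. The condition $Q_{k-1}\ne Q_k+e$ is witnessed by a mismatch in some frame.

If no word is immortal, correct answers win as in Lemma 6, because $\star$ eventually reaches cell $0$ and stays there.

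Suppose instead that an immortal word exists and that the team wins. We claim that $\beta_k=F^k(Q_k)(0)$ in all quiet plays in which both words are immortal. This holds for $k=0$. Assume it for all indices below $k$, and suppose that $\alpha_k(e)$ is incorrect. Replace the other word by $Q_k+e$. This word is immortal, and $d_k$ does not see the change. By induction, $\beta_{k-1}\ne\alpha_k(e)$, and no $\beta_j$ with $j<k$ is $\star$. With verdicts $\mathit{go}^{k-1}e\,\mathit{stop}^\omega$, no pattern occurs. This contradiction proves the claim.

But then no $\beta_k$ is $\star$ in these quiet plays, so the team loses them. Hence the team wins exactly when there is no immortal word. ∎

*Proof of Theorem 1.* Item 1 is Lemma 8. Theorem 3 gives the upper bounds and the controllers. Lemmas 3 and 4 give 2EXPTIME-hardness in item 2, and Lemma 7 gives 2NEXPTIME-hardness. For item 3, combine Lemma 3 with Lemma 4 when there is a cut, and with Lemma 6 when there is none. ∎

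## 6 Conclusions

We have determined the complexity of distributed synthesis for timeline-based games over every periodic contact plan with a binary time scale. We have also shown how to build the controllers in all decidable cases. The classification bears on the design of the communication network. When all information reaches every controller, keeping the views linearly ordered preserves the complexity of centralized synthesis, for any number of controllers and any latencies. A single cut per period keeps the problem in 2NEXPTIME.

Our contacts are scheduled in advance and carry complete histories. Two natural extensions are left open: links of limited bandwidth, where controllers must choose what to transmit, and windows that are themselves timelines of the game.
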